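\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\al}{\alpha}
\newcommand{\e}{\varepsilon}
\newcommand{\wB}{\widehat B}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\para}[1]{\vskip .3\baselineskip\noindent{\bf #1}}
\newcommand{\qed}{\strut\hfill$\Box$\medskip}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{An Order Barrier for Markov Chain Approximations of Mean-Variance Controls with a Hidden Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work asks which Markov chain approximations converge for a mean-variance problem in which a hidden Markov chain modulates the drift of an observed flow. The model has one risky node, zero interest, constant volatility, bounded nonnegative controls, a drift that takes both signs, and a target above the initial flow. On a lattice of mesh $h$, every locally consistent chain with a bounded stencil and a consistency error $O(h^2)$ fails to converge: its optimal values stay below the true value by a positive constant. So do those of the upwind chain. In a two-regime example, the discrepancy is nearly the entire initial cost. The order $h^2$ is exact. A centered three-point chain with regime-independent numerical viscosity converges if and only if that viscosity, at controls of order $h$, is of larger order than $h^2$. Weaker non-convergence results are proved for unbounded stencils and, in an example, for controls of both signs.

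\vskip 0.2in
\para{Key Words.} Mean-variance control, hidden Markov chain, Markov chain approximation, numerical viscosity, order barrier.
\end{abstract}

\section{Introduction}
In a networked system, an operator divides a flow among nodes whose performance depends on external conditions such as congestion or weather. These conditions are naturally modeled by a finite-state Markov chain, and they are seldom known exactly. The operator has a noisy sensor, and can also watch how the flow responds to the allocation. The aim is to reach a prescribed expected flow with the least variance. Such problems generally have to be solved numerically.

Yang, Yin, and Zhang \cite{YYZ} proposed a method for this purpose. They averaged the coefficients of the system against the Wonham filter \cite{Wo} of the sensor, approximated the averaged system by an upwind Markov chain, and proved convergence of the values. The averaging discards what the flow itself reveals about the regime. A natural way to improve the method is to dispense with it. One builds a chain from the coefficients of each regime and lets the controller use the history of the chain and of the sensor. One may also replace upwinding by more accurate differences. We determine a limit to such improvements: once the regime is hidden, a chain can be too accurate to converge.

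Continuous-time mean-variance control was treated by linear-quadratic methods in \cite{ZL}, and with an observed regime in \cite{ZY}. For completely observed systems, the theory of Kushner and Dupuis \cite{K,KD} asks essentially only for local consistency of the chain. See \cite{SYZ} and the recent work \cite{PR} for switching diffusions, and \cite{WF} for schemes that use central differences wherever possible. Under partial observation, discretizing first and then solving the resulting partially observed decision problem has been justified by Li, Tan, and Tang \cite{LTT} and by Demirci, Pradhan, and Y\"uksel \cite{DPY}. In those works the controller observes a separate process whose noise intensity is not controlled. In our problem the controlled state is itself an observation.

It is known that weak convergence need not preserve information. The closest earlier result is due to Cohen \cite{C}. He showed that the posteriors of scaled counting processes need not converge to the posterior of their Brownian limit, and that the effect on stopping problems can be arbitrarily large. Related effects occur in games and contracts with frequent signals \cite{FL,SS}. Sufficient conditions for convergence of optimal utilities, together with counterexamples, are given in \cite{BDG,KS}. That jump signals can be more valuable than diffusive ones is a theme of \cite{Zh}. These works show that particular approximations may fail, which leaves the hope that a sufficiently accurate one will succeed. To our knowledge, no earlier result excludes all chains of a given order or identifies the inaccuracy that convergence requires.

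We work with one risky node, zero interest, and constant volatility. Except in the last assertion below, controls take values in $[0,\bar u]$ and the drift takes both signs. Our contributions are as follows.
\begin{itemize}
\item[(1)] For every target above the initial flow, and for every generator, sensor, and horizon, all locally consistent lattice chains with a bounded stencil and consistency error $O(h^2)$ miss the true value by a positive constant. The upwind chain does too. Without a bound on the stencil, and if no regime has zero drift, an error $O(h^2)$ forces failure either for all targets above the initial flow or for all targets below it (Theorem \ref{barrier}).
\item[(2)] The threshold is exact. For targets above the initial flow, a centered chain with regime-independent viscosity converges if and only if its viscosity at controls of order $h$, divided by $h^2$, tends to infinity (Theorem \ref{iff}).
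\item[(3)] The error can be as large as possible. For a given stencil size and error constant, there is a two-regime problem in which all these second-order chains reach the target almost without risk, while no true control raises the mean appreciably (Theorem \ref{large}). In another two-regime problem, with controls of both signs and a target close to the initial flow, an error $o(h^2)$ at a single control $vh$ already prevents convergence (Theorem \ref{twosided}).
\end{itemize}

The cause is the control-dependent variance. A control of order $h$ costs nothing in the limit. Under such a control an accurate chain jumps only finitely often, so it sends a Poisson signal about the regime. Within a short time $s$, this signal can overturn the controller's opinion with a probability that is polynomial in $s$. For the diffusion, that probability is smaller than every power of $s$.

Section \ref{s:for} formulates the problem, and Section \ref{s:sch} describes the schemes. Section \ref{s:con} constructs controls that exploit the Poisson signal. Section \ref{s:main} proves the barrier and its sharpness. Section \ref{s:ex} contains two examples and closing remarks.

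\section{Formulation}\label{s:for}
Let $\al(\cdot)$ be a Markov chain on $\{1,\ldots,m\}$ with generator $Q=(q_{ij})$ and initial law $p$, where all $p^i>0$. Let $w_1,w_2$ be standard Brownian motions, with $\al,w_1,w_2$ independent. We take the model of \cite{YYZ} with two nodes and time-independent coefficients. The first node has zero growth rate, and the volatility of the second does not depend on the regime. After rescaling, the cumulative return $S$ of the second node, the sensor $y$, and the total flow $x$ satisfy
\begin{equation}\label{sys}
dS=B_{\al(t)}dt+dw_1,\qquad dy=g_{\al(t)}dt+dw_2,\qquad dx=u(t)\,dS,
\end{equation}
with $S(0)=y(0)=0$ and $x(0)=x_0$. Write $\|B\|=\max_i|B_i|$ and $\bar q=\max_i|q_{ii}|$.

Let $\F_t$ be the augmented filtration of $(S,y)$. A control is admissible if it is $\F_t$-progressively measurable and takes values in $\U$. We take $\U=[0,\bar u]$ with $\bar u>0$, except in Section \ref{s:two}, where $\U=[-\bar u,\bar u]$. Sections \ref{s:for} and \ref{s:sch} apply to both sets.

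A Lagrange multiplier $\lambda$ for the constraint $Ex(T)=\kappa$ leads, up to an additive constant, to the problem
\begin{equation}\label{val}
V=\inf_uJ(u),\qquad J(u)=E(x(T)-c)^2={\rm Var}\,x(T)+(Ex(T)-c)^2,
\end{equation}
where $c=\kappa-\lambda$. We call $c$ the target. The functional $J$ is convex and continuous on a bounded closed convex subset of $L^2(dt\times P)$, so an optimal control exists. If numerical values stay below $V$ by a positive constant, then the computed frontier contains mean-variance pairs that stay a positive distance from every attainable pair.

\begin{rem}{\rm
In \cite{YYZ} the filtration is generated by $w_1$ and $y$. Here the controller sees the return rather than its noise. While $u\ne0$, observing $S$ is the same as observing $x$. The simple controls of Lemma \ref{imit} never vanish, so $V$ is also the infimum over controls based on $x$ and $y$ alone.}
\end{rem}

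We recall some standard facts from filtering. Put $p^i(t)=P(\al(t)=i\mid\F_t)$, $\wB(t)=\sum_iB_ip^i(t)$, and $\widehat g(t)=\sum_ig_ip^i(t)$. With independent innovation Brownian motions $\widehat w_1,\widehat w_2$,
\begin{equation}\label{won}
\begin{aligned}
dp^i&=(p(t)Q)^i\,dt+p^i(B_i-\wB)\,d\widehat w_1+p^i(g_i-\widehat g)\,d\widehat w_2,\\
dx&=\wB u\,dt+u\,d\widehat w_1.
\end{aligned}
\end{equation}
Under the reference measure $P^0$, the processes $S$ and $y$ are independent Brownian motions, independent of $\al$. We have $dP/dP^0=\Lambda(T)$, where
\[
\Lambda(t)=\exp\Big(\int_0^tB_\al\,dS+\int_0^tg_\al\,dy-\frac12\int_0^t(B_\al^2+g_\al^2)\,dr\Big).
\]
The unnormalized filter $\rho^i(t)=E^0[\Lambda(t)I_{\{\al(t)=i\}}\mid\F_t]$ is positive, is proportional to $p^i(t)$, and solves
\begin{equation}\label{zak}
d\rho^i=(\rho Q)^i\,dt+\rho^i(B_i\,dS+g_i\,dy),\qquad\rho(0)=p.
\end{equation}

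\section{Lattice Approximation Schemes}\label{s:sch}
Let $h\in(0,1]$ be the mesh and $\tau=\tau(h)$ the time step. Put $t_n=n\tau$, $N=\lfloor T/\tau\rfloor$, and $\al_n=\al(t_n)$. A scheme is a family of probability laws $\pi_i^h(\cdot\mid u)$ on $\mathbb Z$, measurable in $u\in\U$. The approximating chain and the discrete sensor are
\[
\xi_{n+1}=\xi_n+hZ_{n+1},\qquad y_{n+1}=y_n+g_{\al_n}\tau+w_2(t_{n+1})-w_2(t_n),
\]
with $\xi_0=x_0$ and $y_0=0$. Given the paths of $\al$ and $w_2$ and the past of the chain and of the control, $Z_{n+1}$ has law $\pi^h_{\al_n}(\cdot\mid u_n)$. The control $u_n\in\U$ is a measurable function of $(\xi_k,y_k)_{k\le n}$. Define
\[
V^h=\inf E(\xi_N-c)^2.
\]
By Fubini's theorem, independent randomization does not change this infimum. The consistency error at the control $u$ is
\[
e_h(u)=\max_i\Big(\Big|\frac h\tau\sum_zz\,\pi_i^h(z\mid u)-B_iu\Big|+\Big|\frac{h^2}\tau\sum_zz^2\pi_i^h(z\mid u)-u^2\Big|\Big).
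\]
All schemes are assumed to be locally consistent in the following sense.
\begin{itemize}
\item[(A1)] As $h\to0$, we have $\tau\to0$, $\sup_ue_h(u)\to0$, and $h|z|\to0$ uniformly over the supports of the laws $\pi^h_i(\cdot\mid u)$.
\end{itemize}
The next condition says that the scheme is \emph{not} accurate to second order at small controls. It is not a standing assumption.
\begin{itemize}
\item[(A2)] For all $0<v_0<v_1$, $\ h^{-2}\inf\{e_h(u):v_0h\le u\le v_1h\}\to\infty$ as $h\to0$.
\end{itemize}

Two families of three-point schemes will be used. In both, the remaining mass is placed at zero, and the parameters are such that all probabilities are nonnegative. The \emph{upwind chain} uses the transition probabilities of \cite[Section 3]{YYZ} in each regime:
\begin{equation}\label{up}
\pi_i^h(\pm1\mid u)=\frac{\tau}{2h^2}\big(u^2+2h(B_iu)^\pm\big).
\end{equation}
The \emph{centered chain} with viscosity $\nu_h(u)\ge0$ is
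\begin{equation}\label{cen}
\pi_i^h(\pm1\mid u)=\frac{\tau}{2h^2}\big(u^2+\nu_h(u)\pm hB_iu\big).
\end{equation}
For \eqref{cen} we have $e_h=\nu_h$. The choice $\nu_h=h^2\|B\|^2/4$ keeps these probabilities nonnegative, so second-order schemes exist.

Under (A1) and any control, we can decompose
\begin{equation}\label{dec}
\xi_n=x_0+\sum_{k<n}\tau\big(B_{\al_k}u_k+o(1)\big)+M_n.
\end{equation}
Given $(\al,w_2)$, the process $M$ is a martingale with uniformly vanishing jumps. Its increments have conditional variances at most $\tau(u_k^2+o(1))$. Both error terms are uniform. In particular, $E\max_n|\xi_n|^4$ is bounded uniformly in $h$ and in the control.

Call a control \emph{simple} if there is a partition $0=s_0<\cdots<s_l=T$ such that
\[
u(t)=F_j\big(S(s_1),y(s_1),\ldots,S(s_j),y(s_j)\big),\qquad s_j\le t<s_{j+1},
\]
where the $F_j$ are $\U$-valued, continuous Lebesgue almost everywhere, and bounded away from zero. The next lemma uses a standard argument; compare \cite{K} and \cite[Lemma 4.1]{BDG}.

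\begin{lem}\label{imit}
Simple controls are dense in $L^2(dt\times P)$ among admissible controls. For each simple control there are controls for the chain, and a process $S^h$ computed from the chain's observations, such that the piecewise constant interpolations satisfy
\[
(\al,S^h,y^h,\xi^h)\Rightarrow(\al,S,y,x).
\]
This holds for each initial regime, and the costs converge. Consequently $\limsup_{h\to0}V^h\le V$.
\end{lem}

\para{Proof.} An admissible control can be approximated by piecewise constant ones. Their values can be approximated by continuous $\U$-valued functions of finitely many earlier samples of $(S,y)$. Now replace all values in $(-\delta,\delta)$ by $\delta$. For all but countably many $\delta$, this creates discontinuities only on a null set. Density follows.

Given a simple control, set $S_n^h=\sum_{k<n}hZ_{k+1}/u_k$. From step $\lfloor s_j/\tau\rfloor$ until step $\lfloor s_{j+1}/\tau\rfloor$, apply $F_j$ to the corresponding samples of $(S^h_n,y_n)$. Condition on $(\al,w_2)$. Since the controls are bounded away from zero, the increments of $S^h$ vanish uniformly. Their conditional means are $\tau(B_{\al_k}+o(1))$ and their conditional variances are $\tau(1+o(1))$. The martingale central limit theorem \cite[Theorem 7.1.4]{EK} gives $(\al,S^h,y^h)\Rightarrow(\al,S,y)$.

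The process $\xi^h-x_0$ is a finite sum of increments of $S^h$ multiplied by the $F_j$. The limiting samples have a density, so the continuous mapping theorem applies. The fourth moment bound gives convergence of the costs. \qed

\section{Controls That Exploit the Lattice}\label{s:con}
In this section $\U=[0,\bar u]$. Limits as $h\to0$ may be taken along a given sequence. We assume the following.
\begin{itemize}
\item[(P)] There are controls $u^h\to0$, a function $f:\mathbb Z\to[0,1]$, a regime $i_*$ with $B_*:=B_{i_*}>0$, and constants $0<a_0<a_1\le a_2$ with the following property. For small $h$, the rates $r_i^h=\tau^{-1}\sum_zf(z)\pi_i^h(z\mid u^h)$ satisfy
\[
r_i^h\le a_2\ \hbox{ for all }i,\qquad r_i^h\le a_0\ \hbox{ if }B_i\le0,\qquad r^h_{i_*}\ge a_1.
\]
\end{itemize}

\subsection{Testing and Investing}
Fix an integer $k\ge1$, a stake $\delta\in\U$, and a duration $s>0$ with
\begin{equation}\label{small}
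s\max(a_2,\bar q,\|B\|^2)\le1/4.
\end{equation}
Let $n=\lfloor s/\tau\rfloor$. The following \emph{routine} lasts $2n$ steps. During the first $n$ steps, use the control $u^h$ and mark each increment $Z$ with probability $f(Z)$. Let $A$ be the event that at least $k$ increments are marked. During the next $n$ steps, use the control $\delta$ if $A$ occurred, and $0$ otherwise.

Let $D$ be the total displacement of $\xi$ during the routine. Write $E_i$ for expectation given the entire past at its start, when the regime at that time is $i$.

\begin{lem}\label{test}
With $\gamma=s^{k+1}/k!$, as $h\to0$,
\begin{align}
E_iD&\ge\delta\gamma\Big[\frac13B_*a_1^kI_{\{i=i_*\}}-\|B\|\big(a_0^k+2\bar qs\,a_2^k\big)\Big]-o(1),\label{m1}\\
E_iD^2&\le3\delta^2\gamma a_2^k+o(1).\label{m2}
\end{align}
\end{lem}

\para{Proof.} Given the path of $\al$, the marks are independent, with probabilities $\tau r^h_{\al_l}$. A union bound gives $P(A\mid\al)\le(a_2s)^k/k!$. If $\al$ stays in a regime with $B_i\le0$, the same bound holds with $a_0$. If $\al$ stays at $i_*$, the Poisson approximation gives
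\[
P(A\mid\al)\ge e^{-a_1s}(a_1s)^k/k!-o(1).
\]
By \eqref{dec}, up to a term that vanishes in $L^2$,
\[
D=\delta I_A\sum_l\tau B_{\al_l}+M,\qquad E_iM=0,\qquad E_iM^2\le\delta^2s\,P_i(A)+o(1),
\]
where the sum runs over the last $n$ steps.

The regime jumps during the routine with probability at most $2\bar qs\le1/2$. These paths contribute at least $-2\bar qs\|B\|\delta\gamma a_2^k$ to $E_iD$. Paths without a jump contribute at least $-\|B\|\delta\gamma a_0^k$ if $B_i\le0$, and a nonnegative amount if $B_i>0$. If $i=i_*$, they contribute at least $\frac12e^{-1/4}B_*\delta\gamma a_1^k-o(1)$. Since $\frac12e^{-1/4}>\frac13$, this proves \eqref{m1}. Finally,
\[
E_iD^2\le2\delta^2(s^2\|B\|^2+s)P_i(A)+o(1),
\]
and \eqref{small} gives \eqref{m2}. \qed

\subsection{Improving an Optimal Control}
We first show that every control has a positive chance of ending below the target with a pessimistic filter.

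\begin{lem}\label{pess}
Suppose that $\min_iB_i<0$ and $x_0<c$. Then every admissible control satisfies $P(x(T)<c,\ \wB(T)<0)>0$.
\end{lem}

\para{Proof.} Let $\ell>0$ and $\theta\in(0,T)$. Consider the law $P'$ under which
\[
S(t)=W(t)-\ell(t-T+\theta)^+/\theta,
\]
where $W$ and $y$ are independent Brownian motions. It is equivalent to $P$ on $\F_T$. Since $u\ge0$, we have $x(T)\le x_0+\int_0^Tu\,dW$. Cantelli's inequality gives
\[
P'(x(T)<c)\ge\beta_0:=\frac{(c-x_0)^2}{(c-x_0)^2+\bar u^2T},
\]
whatever the values of $\ell$ and $\theta$.

The law of $\rho(T)$ under $P'$ is the law under $P^0$ of the vector with entries
\[
E^0\Big[\Lambda(T)\exp\Big(-\frac\ell\theta\int_{T-\theta}^TB_\al\,dt\Big)I_{\{\al(T)=i\}}\,\Big|\,\F_T\Big].
\]
As $\theta\to0$, these entries tend to $e^{-\ell B_i}\rho^i(T)$ by dominated convergence. Almost surely, $\sum_iB_ie^{-\ell B_i}\rho^i(T)<0$ for large $\ell$. We can therefore choose $\ell$, and then $\theta$, so that $P'(\wB(T)<0)>1-\beta_0$. The two events then intersect with positive probability. \qed

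\begin{prop}\label{gap}
Assume {\rm(A1)}, {\rm(P)}, $\min_iB_i<0$, and $x_0<c$. Then $\limsup_{h\to0}V^h\le V-\Delta$, where $\Delta>0$ depends only on the control problem and on $i_*,a_0,a_1,a_2$.
\end{prop}

\para{Proof.} Fix an optimal control $u^\circ$, with flow $x(\cdot)$. Use Lemma \ref{pess}, the positivity of the filter, and path continuity. They give $\eta\in(0,1)$ and $\beta>0$ such that, for all small $s$ and $t_0=T-2s$, the event
\[
H=\{\eta<c-x(t_0)<1/\eta,\ \ \wB(t_0)<-\eta,\ \ p^{i_*}(t_0)>\eta\}
\]
has probability at least $\beta$. Put $b=\frac13\eta^2B_*a_1^k$. Choose $k$, then $\delta>0$, then $s$, so that \eqref{small} holds and each of
\[
\|B\|a_0^k/\eta,\qquad3\delta a_2^k,\qquad2\bar qs\|B\|a_2^k/\eta
\]
is at most $b/4$. This is possible because $a_0<a_1$. We will decrease $s$ once more at the end. By Lemma \ref{test}, uniformly for $z\in(\eta,1/\eta)$,
\begin{equation}\label{gain}
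E_i(z-D)^2-z^2\le\delta\gamma b\Big(\frac54-\frac2\eta I_{\{i=i_*\}}\Big)+o(1).
\end{equation}

\emph{Step 1: On $H$, the diffusion gains almost nothing after $t_0$.} Let $\widetilde u$ equal $u^\circ$, except that $\widetilde u=0$ on $[t_0,T]$ when $H$ occurs. By \eqref{won} and It\^o's formula,
\[
J(u^\circ)-J(\widetilde u)=E\Big[I_H\int_{t_0}^T\big(2(x(t)-c)\wB(t)u^\circ(t)+u^\circ(t)^2\big)dt\Big].
\]
The integrand is nonnegative unless $x(t)>c$ or $\wB(t)>0$. On $H$, this requires $x$ or $\wB$ to move by at least $\eta$ within time $2s$. Both are It\^o processes with bounded coefficients. By the Burkholder--Davis--Gundy inequality, such a move has probability $O(s^j)$ for every $j$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{idle}
J(\widetilde u)\le V+Cs^{k+2},
\end{equation}
where $C$ does not depend on $s$ or on the scheme.

\emph{Step 2: On $H$, the chain gains an amount of order $s^{k+1}$.} Choose simple controls $u'\to u^\circ$, with flows $x'$, and random variables $\chi\to I_H$ in $L^2$. We take each $\chi$ to be a continuous $[0,1]$-valued function of $x'(t_0)$ and of finitely many samples of $(S,y)$ before $t_0$. Since the inequalities defining $H$ are strict, a cutoff lets us require that $\chi$ vanish unless $\eta<c-x'(t_0)<1/\eta$.

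Let the chain imitate $u'$ as in Lemma \ref{imit}. At step $N-2n$, evaluate $\chi$ on the chain's observations. With that probability, abandon the imitation and run the routine. Lemma \ref{imit} and \eqref{gain} yield
\[
\begin{aligned}
\limsup_{h\to0}V^h\le{}&E\big[(1-\chi)(x'(T)-c)^2+\chi(x'(t_0)-c)^2\big]\\
&+\delta\gamma b\,E\Big[\chi\Big(\frac54-\frac2\eta I_{\{\al(t_0)=i_*\}}\Big)\Big].
\end{aligned}
\]
Let $u'\to u^\circ$ and $\chi\to I_H$. The first expectation tends to $J(\widetilde u)$. Moreover,
\[
P(H,\ \al(t_0)=i_*)=E[I_Hp^{i_*}(t_0)]\ge\eta P(H).
\]
Together with \eqref{idle}, this gives
\[
\limsup_{h\to0}V^h\le V+Cs^{k+2}-\frac{3\delta b\beta}{4\,k!}\,s^{k+1}.
\]
Fixing $s$ small enough completes the proof. \qed

\section{Convergence and Its Failure}\label{s:main}
We now show that accuracy forces condition (P).

\begin{thm}\label{barrier}
Let $\U=[0,\bar u]$ and $\min_iB_i<0<\max_iB_i$. Consider schemes satisfying {\rm(A1)}.
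\begin{itemize}
\item[{\rm(a)}] Let $x_0<c$, let $L\ge1$ be an integer, and let $C_0>0$. There is $\Delta>0$, depending only on the control problem, $L$, and $C_0$, such that
\[
\limsup_{h\to0}V^h\le V-\Delta
\]
for every scheme supported on $\{-L,\ldots,L\}$ with $\sup_ue_h(u)\le C_0h^2$. The same bound holds for the upwind chain.
\item[{\rm(b)}] Suppose that no $B_i$ is zero. If a scheme, with any stencil, violates {\rm(A2)}, then $\liminf_{h\to0}V^h<V$ either for all $x_0<c$ or for all $x_0>c$.
\end{itemize}
\end{thm}

\para{Proof.} (a) Let $i_*$ maximize $B_i$. Fix $v$ with $vB_*>2C_0$, and set
\[
u^h=vh,\qquad f(z)=\frac{z^2+z}{L^2+L}\quad\hbox{for }|z|\le L.
\]
Since $z$ is an integer, $0\le f(z)\le1$. The consistency bound gives
\[
\big|(L^2+L)r_i^h-v^2-B_iv\big|\le C_0.
\]
For the upwind chain, $(L^2+L)r_i^h=v^2+2vB_i^+$. In both cases (P) holds with
\begin{equation}\label{aaa}
a_0=\frac{v^2+C_0}{L^2+L},\qquad a_1=\frac{v^2+vB_*-C_0}{L^2+L},\qquad a_2=\frac{v^2+2vB_*+C_0}{L^2+L}.
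\end{equation}
Proposition \ref{gap} applies.

(b) Along some sequence $h\to0$, there are controls $u^h$ with $u^h/h\to v\in(0,\infty)$ and $e_h(u^h)=O(h^2)$. For $z\ne0$, put $\lambda_i^h(z)=\pi_i^h(z\mid u^h)/\tau$. Then $\sum_zz^2\lambda_i^h(z)$ is bounded and $\sum_zz\lambda_i^h(z)\to B_iv$. Along a subsequence, $\lambda_i^h(z)\to\lambda_i(z)$ for all $i$ and $z$. The bound on second moments implies that the total masses converge and that
\begin{equation}\label{mean}
\sum_{z\ne0}z\lambda_i(z)=B_iv.
\end{equation}

Choose a finite set of nonzero integers on which any two distinct measures $\lambda_i$ differ. By avoiding finitely many hyperplanes, we can choose a $[0,1]$-valued function $f$, supported on this set, whose integrals against distinct $\lambda_i$ are distinct. Let $i_*$ maximize the integral. By \eqref{mean}, every regime with $B_i\ne B_{i_*}$ has a strictly smaller integral.

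If $B_{i_*}>0$, then (P) holds along the subsequence, and Proposition \ref{gap} applies to all $x_0<c$. If $B_{i_*}<0$, change the signs of $x$, $c$, $S$, $B$, and $Z$. The same argument then applies to all $x_0>c$. \qed

For centered chains, the necessary condition (A2) is also sufficient.

\begin{thm}\label{iff}
Let $\U=[0,\bar u]$, and let the centered chain \eqref{cen} satisfy {\rm(A1)}. If {\rm(A2)} holds, then $V^h\to V$ for all data. If {\rm(A2)} fails, $\min_iB_i<0<\max_iB_i$, and $x_0<c$, then $\liminf_{h\to0}V^h<V$.
\end{thm}

\para{Proof.} Suppose first that (A2) fails. Along a sequence, there are controls with $u^h/h\to v>0$ and $\nu_h(u^h)/h^2\to\omega<\infty$. For $f=I_{\{1\}}$, the rates $r_i^h$ tend to $(v^2+\omega+B_iv)/2$. Thus (P) holds, and Proposition \ref{gap} gives the second assertion.

Now assume (A2). By Lemma \ref{imit}, it suffices to prove $\liminf V^h\ge V$. Write $\sigma^2=u^2+\nu_h(u)$, and adopt the convention $0/0=0$.

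\emph{Step 1: The signal has no jumps in the limit.} Put $v=u/h$ and $R=\sigma^2/h^2$. Nonnegativity of \eqref{cen} and of $\nu_h$ gives $R\ge\max(v^2,\|B\|v)$. Hence
\[
\|B\|^4h^2u^4/\sigma^6=\|B\|^4v^4/R^3\le\min(\|B\|^4v^{-2},\|B\|v).
\]
By (A2), $R\to\infty$ uniformly for $v$ in compact subsets of $(0,\infty)$. It follows that
\begin{equation}\label{lind}
\sup_{u\in\U}\|B\|^4h^2u^4/\sigma^6\to0.
\end{equation}

\emph{Step 2: Restoring the information lost to viscosity.} At each step, give the controller one more conditionally independent observation $\Delta S'$. In regime $i$, it is normal with mean $\vartheta B_i\tau$ and variance $\tau$, where $\vartheta=(1-u^2/\sigma^2)^{1/2}$. This can only lower the optimal cost.

As reference law for one step, use the law of $(Z,\Delta S',\Delta y)$ with $B=g=0$, and again write $E^0$ for its expectation. The likelihood ratio of regime $i$ is
\[
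\ell^i=\Big(1+\frac{B_ihuZ}{\sigma^2}\Big)\exp\Big(\vartheta B_i\Delta S'+g_i\Delta y-\frac\tau2(\vartheta^2B_i^2+g_i^2)\Big).
\]
We have $E^0Z=0$ and $E^0Z^2=E^0Z^4=\tau\sigma^2/h^2$. Therefore, uniformly in $u$,
\begin{equation}\label{char}
\begin{gathered}
E^0\ell^i=1,\qquad E^0(hZ)^2=\tau u^2+o(\tau),\qquad E^0[hZ\ell^i]=\tau B_iu,\\
E^0[(\ell^i-1)(\ell^j-1)]=\tau(B_iB_j+g_ig_j)+O(\tau^2),\\
E^0(hZ)^4+E^0|\ell^i-1|^4=o(\tau).
\end{gathered}
\end{equation}
The last estimate uses \eqref{lind}.

By Bayes' formula, the cost of a control is $E^0G(\xi_N,\rho_N)$, where
\[
\rho_0=p,\qquad\rho_{n+1}=(\rho_n^1\ell^1,\ldots,\rho_n^m\ell^m)e^{\tau Q},\qquad G(x,\rho)=(x-c)^2\sum_i|\rho^i|.
\]
Regard $\zeta=(x,\rho)$ as a state in $\mathbb R^{1+m}$, and denote the state after one step by $\zeta'$. Let $\mathcal L^u$ be the generator, under $P^0$, of the system formed by $dx=u\,dS$ and \eqref{zak}. Taylor's formula and \eqref{char} show that
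\begin{equation}\label{cons}
E^0\phi(t+\tau,\zeta')-\phi(t,\zeta)=\tau(\partial_t+\mathcal L^u)\phi(t,\zeta)+o(\tau)
\end{equation}
for smooth $\phi$ with bounded derivatives. The error is uniform in $u$ and locally uniform in $(t,\zeta)$.

\emph{Step 3: Passage to the limit.} We use the method of \cite{BS}. The value functions of the discrete problem satisfy
\[
W^h(t_N,\cdot)=G,\qquad W^h(t_n,\zeta)=\inf_{u\in\U}E^0W^h(t_{n+1},\zeta').
\]
By induction, they are locally Lipschitz in $\zeta$, and $V^h\ge W^h(0,x_0,p)$. Starting from $\zeta$ at time $t_n$, under any control, \eqref{char} and Gronwall's inequality give
\[
E^0|\zeta_N|^4\le C(1+|\zeta|^4),\qquad E^0|\zeta_N-\zeta|^2\le C(T-t_n)(1+|\zeta|^2).
\]
Hence
\[
W^h\ge0,\qquad|W^h(t_n,\zeta)-G(\zeta)|\le C\sqrt{T-t_n}\,(1+|\zeta|^3).
\]
Let $\underline W(t,\zeta)$ be the lower limit of $W^h(t_n,\widetilde\zeta)$ as $h\to0$ and $(t_n,\widetilde\zeta)\to(t,\zeta)$. It is lower semicontinuous, has polynomial growth, and equals $G$ at time $T$.

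Suppose that $\underline W-\phi$ has a strict local minimum, equal to zero, at a point with $t<T$. Since $W^h\ge0$, we may modify $\phi$ away from that point so that it is a negative constant outside a compact set and the minimum is strict and global. Along a subsequence, $W^h-\phi$ then has global minimum points $(t_n,\widetilde\zeta)$ that converge to this point. There the recursion gives
\[
\phi(t_n,\widetilde\zeta)\ge\inf_uE^0\phi(t_{n+1},\widetilde\zeta').
\]
By \eqref{cons}, $\partial_t\phi+\inf_u\mathcal L^u\phi\le0$ at the limit point. Thus $\underline W$ is a viscosity supersolution of the HJB equation.

We now use the following comparison result; see \cite[Sections 4.3 and 4.4]{Ph}. Consider a controlled diffusion with a compact control set and continuous coefficients that are Lipschitz in the state, uniformly in the control. Let the terminal cost $G$ be continuous, nonnegative, and of polynomial growth. Then the value function lies below every lower semicontinuous viscosity supersolution of polynomial growth that is at least $G$ at time $T$.

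Our system satisfies these hypotheses, and its value at $(0,x_0,p)$ is $V$. Therefore $\liminf V^h\ge\underline W(0,x_0,p)\ge V$. \qed

\begin{rem}{\rm
Suppose that $B$ takes both signs and $x_0<c$. The least viscosity that keeps \eqref{cen} nonnegative is $\nu_h(u)=(h\|B\|u-u^2)^+$, and this chain does not converge. Neither does the first-order choice $\nu_h(u)=h\|B\|u$, nor $\nu_h=Ch^2$ for any admissible constant $C$. The chain with $\nu_h=h^2\log(1/h)$ does converge.}
\end{rem}

\section{Examples}\label{s:ex}
\subsection{An Error of Maximal Size}
The control $u=0$ shows that $V\le(c-x_0)^2$. The next result shows that the numerical error can cover almost the whole interval $[0,(c-x_0)^2]$.

\begin{thm}\label{large}
Let $\U=[0,\bar u]$, $x_0<c$, $m=2$, $B=(1,-2)$, $p=(\frac12,\frac12)$, and $q_{12}=q_{21}=q$. Fix $g$, $L$, $C_0$, and $\e\in(0,1)$. There are $q$ and $T$ such that
\[
V\ge(1-\e)(c-x_0)^2,\qquad\limsup_{h\to0}V^h\le\e(c-x_0)^2
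\]
for every scheme in Theorem {\rm\ref{barrier}(a)}, including the upwind chain.
\end{thm}

\para{Proof.} All these schemes satisfy (P) with $i_*=1$ and the constants \eqref{aaa}, which do not depend on $q$ or $T$. Choose $k$, and then $\theta\in(0,1/4]$, so that
\[
2a_0^k\le a_1^k/36,\qquad4\theta a_2^k\le a_1^k/36.
\]
Let $q\ge\max(a_2,4)$ and $s=\theta/q$. Then \eqref{small} holds.

A \emph{cycle} consists of $\lfloor1/(q\tau)\rfloor$ steps with $u=0$, followed by the routine. It lasts less than $2/q$. Whatever the past, the regime is $1$ at the start of the routine with probability at least $(1-e^{-2})/2-o(1)$, which exceeds $1/3$. By Lemma \ref{test}, the displacement $D$ during a cycle satisfies
\[
E[D\mid\hbox{past}]\ge\delta d-o(1),\qquad E[D^2\mid\hbox{past}]\le\delta^2+o(1),\qquad d:=\frac{a_1^k(\theta/q)^{k+1}}{18\,k!}.
\]
Set
\[
K=\lceil2/(\e d^2)\rceil,\qquad\delta=\frac{c-x_0}{Kd},\qquad T=\frac{2K}q.
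\]
For large $q$ we have $\delta\le\bar u$, and $T$ is bounded by a power of $q$.

Run at most $K$ cycles, stopping as soon as a cycle ends at or above $c$. Use $u=0$ for the remaining time, which moves the chain by $o(1)$ in $L^2$. Let $D_j$ be the displacements of the cycles performed, and let $M=\sum_j(D_j-E[D_j\mid\hbox{past}])$. If no cycle ends at or above $c$, the final shortfall is at most $|M|+o(1)$, because $K\delta d=c-x_0$. Otherwise the overshoot is at most $\max_j|D_j|$. Consequently,
\[
\limsup_{h\to0}V^h\le\limsup_{h\to0}\Big(EM^2+E\sum_jD_j^2\Big)\le2K\delta^2\le\e(c-x_0)^2.
\]

For the diffusion, \eqref{won} gives
\[
d\wB=-2q(\wB+\tfrac12)\,dt+dY,\qquad\wB(0)=-\tfrac12,
\]
where $Y$ is a continuous martingale with $d\langle Y\rangle\le C_g\,dt$ and $C_g=\frac9{16}(9+(g_1-g_2)^2)$. Thus
\[
\wB(t)+\tfrac12=\int_0^te^{-2q(t-r)}\,dY(r).
\]
For fixed $t$, this integral has quadratic variation at most $C_g/(4q)$. The exponential martingale inequality gives $P(\wB(t)>0)\le e^{-q/(2C_g)}$. Since $\wB\le1$ and $0\le u\le\bar u$, every admissible control satisfies
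\[
Ex(T)-x_0\le\bar u\,T\,e^{-q/(2C_g)}.
\]
The right side tends to zero as $q\to\infty$. The bound on $V$ follows from \eqref{val}. \qed

\subsection{Controls of Both Signs}\label{s:two}
The proof of Proposition \ref{gap} uses the constraint $u\ge0$. The failure of very accurate chains does not depend on it. The next theorem covers, for instance, any locally consistent scheme that uses central differences without viscosity whenever $|u|\ge h$.

\begin{thm}\label{twosided}
Let $\U=[-\bar u,\bar u]$, $m=2$, $B=(1,-1)$, $Q=0$, $g=0$, $p=(\frac12,\frac12)$, and $T>0$. Suppose that a scheme satisfies {\rm(A1)} and that $e_h(vh)=o(h^2)$ for some $v>0$. Then $\liminf_{h\to0}V^h<V$ whenever $|c-x_0|$ is positive and sufficiently small.
\end{thm}

\para{Proof.} Let $V(t,\mu)$ be the value for horizon $t$ and prior $(\frac{1+\mu}2,\frac{1-\mu}2)$, where $|\mu|\le1$. The likelihood ratio of the observations is
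\[
\Gamma=e^{-t/2}\big(\cosh S(t)+\mu\sinh S(t)\big).
\]
Put $\Phi(t,\mu)=1/E^0[1/\Gamma]$. This function is continuous on $[0,T]\times[-1,1]$.

We begin with the usual variance-optimal argument; see \cite{Sc}. Since $E^0x(t)=x_0$, the Cauchy--Schwarz inequality gives
\[
V(t,\mu)\ge(c-x_0)^2\Phi(t,\mu).
\]
Without constraints, equality is attained by replicating $x(t)-c=(x_0-c)\Phi/\Gamma$. The function $1/\Gamma$ of $S(t)$ and its derivative grow at most exponentially. The replicating control is therefore $x_0-c$ times a fixed process in $L^2(dt\times P)$. Truncating it at $\pm\bar u$ shows that
\begin{equation}\label{scale}
V(t,\mu)/(c-x_0)^2\to\Phi(t,\mu)\qquad\hbox{as }c-x_0\to0.
\end{equation}

By symmetry of $S(t)$ under $P^0$,
\[
\frac1{\Phi(t,\mu)}=e^{t/2}E^0\Big[\frac{\sech S(t)}{1-\mu^2\tanh^2S(t)}\Big].
\]
Let $F_j(t)=e^{t/2}E^0[\sech S(t)\tanh^{2j}S(t)]$ for $j=0,1$. The identity $\sech''=\sech\cdot(2\tanh^2-1)$ gives $F_0'=F_1$. For $t>0$ and $\mu\ne0$, the strict form of Jensen's inequality gives $1/\Phi>F_0/(1-\mu^2F_1/F_0)$. Equivalently,
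\begin{equation}\label{jen}
\Phi(t,0)-\Phi(t,\mu)>b(t)\mu^2,\qquad b(t):=F_1/F_0^2=-\partial_t\Phi(t,0).
\end{equation}

Take limiting jump rates $\lambda_1,\lambda_2$ at the control $vh$ along a subsequence, as in the proof of Theorem \ref{barrier}(b). They satisfy \eqref{mean}. By Fatou's lemma, $\sum_zz^2\lambda_i(z)\le v^2$. Put $\bar\lambda=(\lambda_1+\lambda_2)/2$ and, where $\bar\lambda>0$, put $\mu(z)=(\lambda_1(z)-\lambda_2(z))/(2\bar\lambda(z))$. Then $\sum_zz\mu(z)\bar\lambda(z)=v$, so the Cauchy--Schwarz inequality yields $\sum_z\mu(z)^2\bar\lambda(z)\ge1$. By \eqref{jen}, there is a finite set $\mathcal Z$, on which $\bar\lambda>0$, such that
\[
b':=\sum_{z\in\mathcal Z}\bar\lambda(z)\big(\Phi(T,0)-\Phi(T,\mu(z))\big)>b(T).
\]

Let the chain use the control $vh$ for $\lfloor s/\tau\rfloor$ steps. Its displacement vanishes in $L^2$. Record the first nonzero increment if there is one and it belongs to $\mathcal Z$. Otherwise record $0$. As $h\to0$ along the subsequence, the probability of a record $z$ converges to some $P_s(z)$, and the corresponding posterior parameter converges to some $\mu_s(z)$. For $z\in\mathcal Z$, as $s\to0$,
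\[
P_s(z)=s\bar\lambda(z)+O(s^2),\qquad\mu_s(z)\to\mu(z).
\]
After this phase, imitate a nearly optimal simple control for horizon $T-s$ and parameter $\mu_s(z)$. Lemma \ref{imit} gives
\[
\liminf_{h\to0}V^h\le\sum_{z\in\mathcal Z\cup\{0\}}P_s(z)V(T-s,\mu_s(z)).
\]
Divide the right side by $(c-x_0)^2$ and let $c-x_0\to0$. Apply \eqref{scale}, and bound $\Phi(T-s,\mu_s(0))$ by $\Phi(T-s,0)$ using \eqref{jen}. The limit is at most
\[
\Phi(T-s,0)-sb'+o(s)=\Phi(T,0)-s\big(b'-b(T)\big)+o(s).
\]
Fix $s$ so that this is less than $\Phi(T,0)$, and then take $|c-x_0|$ small. Since $V\ge(c-x_0)^2\Phi(T,0)$, the result follows. \qed

\subsection{Further Remarks}
The results above do not contradict the convergence theorem of \cite{YYZ}. That theorem concerns the averaged, completely observed system and assumes a positive diffusion coefficient. Our results show that it cannot be extended, on the strength of local consistency alone, to the original switching system with controls that may vanish. They do not apply to methods that first derive the exact filter \eqref{won} and then discretize the resulting completely observed problem.

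We have proved sufficiency of (A2) only for the centered chains \eqref{cen}, and we have not obtained a rate of convergence for them. For controls of both signs, we have excluded errors $o(h^2)$ in one example, but not all errors $O(h^2)$. Finding the exact threshold in that case, and treating several risky nodes with regime-dependent volatility, are natural next problems.

\end{document}
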